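\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\F{\mathcal{F}}
\newcommand\sd{\operatorname{sd}}
\newtheorem{Theorem}{THEOREM}[section]
\newtheorem{Lemma}[Theorem]{LEMMA}
\newtheorem{Corollary}[Theorem]{COROLLARY}
\newtheorem{Definition}[Theorem]{DEFINITION}
\newtheorem{Remark}[Theorem]{REMARK}

\title{The lifetime value of storage under Gaussian prices,\\ up to a universal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real option value of a degrading battery is well understood when the energy price is a one-dimensional diffusion. We study it for all Gaussian price models in discrete time, with arbitrary covariance and arbitrary Gaussian forecast information. Consider a store that trades at the market price, can fill in one period and loses a fixed fraction of its capacity in each cycle. We prove that its lifetime value is within a universal factor of the \emph{perfect foresight} value of a hedged price. The hedge is one forward contract, rolled at explicit deterministic dates. If the mean discounted price ends below its starting level, a multiple of the difference enters as an additive error. The proof rests on a prophet inequality for prices that are Lipschitz functions of Gaussian noise, with constants independent of the number of dates. For Gaussian models with centred stationary increments we also give a closed formula, again up to a universal factor, for the long-run revenue under a power limit and a cycling budget. In these models a threshold rule on a single forward spread earns a universal fraction of the optimum.
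\end{abstract}

\section{Introduction}

Batteries help to balance power systems by charging when energy is abundant and discharging when it is scarce. In an energy imbalance market (EIM) these conditions are signalled by a volatile price. Every cycle uses up part of the battery, so the battery operator (BO) has to decide which price movements deserve a cycle. The value of the battery is the value of this long sequence of timing decisions.

Moriarty and Palczewski \cite{MP} formulate this as a \emph{lifetime problem}, in which each cycle multiplies the capacity by a factor $A<1$. They solve it, for a store delivering its energy under call options, when the price is a regular one-dimensional diffusion. The optimal purchases are governed by a threshold, and the value follows from a one-dimensional search.

Their solution needs the current price to carry all information about future prices. Electricity prices, however, respond to several factors on different time scales, have daily patterns, and are partly anticipated by forecasts of wind and load. The natural state variable is then the whole forward curve, and dynamic programming becomes impractical. A common substitute is to compute the profit available with perfect foresight. This can be wrong by an unbounded factor: on a random walk, foresight is profitable while every feasible strategy has expected profit zero.

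In this paper we drop the Markov assumption and suppose instead that prices and forecasts are jointly Gaussian. We keep the degradation model of \cite{MP}, but both trades in a cycle take place at the market price. This is the alternative use of the store whose opportunity cost is left open in \cite{MP}. We do not treat their fixed-premium contract.

\subsection{Objectives}

No exact formula can be expected in this generality. We look for answers that are correct up to a \emph{universal} factor, meaning one that depends on neither the price model, the number of dates nor the store.
\begin{enumerate}
\item[{\bf M1.}] \emph{Express the lifetime value by a quantity involving no optimisation over stopping times.}
\item[{\bf M2.}] \emph{For stationary models, find a closed formula for the value and a threshold policy that attains it.}
\end{enumerate}
Theorem \ref{thm:life} answers {\bf M1} for every Gaussian model on a finite horizon, for a store without a power limit. It shows that the perfect foresight valuation has the right order once the gains of a rolled forward position are subtracted from the price, apart from a boundary term which vanishes for centred prices. Theorem \ref{thm:stat} answers {\bf M2} for the long-run revenue and allows a power limit. Corollary \ref{cor:life} transfers it to the lifetime value of a long-lived store.

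\subsection{Methodology}

The BO repeats two actions:
\begin{enumerate}
\item[A1] choose a date and fill the store at the EIM price;
\item[A2] choose a later date and empty it at the EIM price, after which its capacity falls by the factor $A$.
\end{enumerate}
Our main tool is the observation that \emph{the direction of every large price movement can be predicted}. Suppose that all forecast errors have standard deviation at most $s$, and bet on the more likely direction of the next movement of size much larger than $s$. By the Gaussian isoperimetric inequality, a margin of a few times $s$ in the barriers makes the bet very unlikely to lose. We apply this to the BO's shadow price of stored energy. Its large movements must then come from its drift, and the size of that drift is the BO's profit.

Explicit solutions of repeated timing problems are known for one-dimensional diffusions \cite{CD,MP,ZJA}. Deterministic prices are treated in \cite{CFGZ}, bounds for ramp-limited stores under independent prices in \cite{FRD}, and multi-factor models by simulation in \cite{CL}. Prophet inequalities for repeated buying and selling are proved in \cite{ABLV,Cor} under independence or random order assumptions. It is observed in \cite{Cor} that no multiplicative guarantee holds for arbitrarily correlated prices or for martingales. Our inequality allows any correlation and has an additive error of the order of one forecast standard deviation per cycle.

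Upper bounds obtained by granting foresight and subtracting a martingale go back to \cite{HK,Rog}; see also \cite{BSZ,BSS}. They are exact for penalties built from the unknown solution. Simple penalties built from forward prices have been used numerically for commodity storage \cite{Sec}. We are not aware of an earlier proof that such a bound is accurate within a constant for all Gaussian models. Theorem \ref{thm:stat} may be compared with the Dudley--Fernique formula \cite{Dud,Fer} for the maximum of a stationary Gaussian process, which is one of its ingredients.

Section \ref{sec:form} contains the formulation and the key lemma, and Section \ref{sec:main} the main results. Specific models are treated in Section \ref{sec:ex} and implications are drawn in Section \ref{sec:imp}. Section \ref{sec:sum} is a summary. The facts (G1)--(G3) that we quote about Gaussian measures are stated in Appendix \ref{app}.

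\section{Formulation and preliminary results}\label{sec:form}

Trading takes place at dates $t=0,\dots,T$. Let $\xi_0,\dots,\xi_T$ be independent standard Gaussian vectors of a common finite dimension, and let $\F_t=\sigma(\xi_0,\dots,\xi_t)$. The discounted EIM price is $X_t=f_t(\xi_0,\dots,\xi_t)$.

\begin{Definition}
The process $X$ is a \emph{Gaussian model} if every $f_t$ is affine. It is an \emph{$s$-Lipschitz model} if every $f_t$ is $s$-Lipschitz for the Euclidean norm.
\end{Definition}

Any jointly Gaussian collection of prices and finitely many signals gives a Gaussian model, on passing to its innovations. A Gaussian model is $s$-Lipschitz with $s=\max_t\sd(X_t)$. The Lipschitz class also contains nonlinear models. For example, if $X_0$ is deterministic and $X_{t+1}=h_t(X_t)+\sigma\xi_{t+1}$ with $a$-Lipschitz maps $h_t$ and $a<1$, then one may take $s=\sigma/\sqrt{1-a^2}$.

We write $\E_t$ for expectation given $\F_t$, $\Delta X_t=X_{t+1}-X_t$, and $\Psi$ for the upper tail of the standard normal law. The letter $C$ denotes universal positive constants, and $a\asymp b$ means $b/C\le a\le Cb$.

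\subsection{Lifetime problem formulation and notation}

For $A\in(0,1)$ the \textbf{lifetime value} is
\begin{equation}\label{eq:V}
\hat V=\sup\ \E\sum_{k\ge1}A^{k-1}(X_{\tau_k}-X_{\sigma_k}),
\end{equation}
where the supremum is over stopping times $\sigma_1\le\tau_1\le\sigma_2\le\dots\le T$. Unused cycles have $\sigma_k=\tau_k$. For a path $x$, let $\hat V^*(x)$ be the corresponding supremum over deterministic dates. Thus $\E\hat V^*(X)$ is the value with perfect foresight.

It is easier to work with $n$ undegraded trades of either sign. Put
\[
w_n(X)=\sup\ \E\sum_{k=1}^n\epsilon_k(X_{\tau_k}-X_{\sigma_k}),\qquad
\|x\|_n=\max_{s_1\le t_1\le\dots\le s_n\le t_n}\ \sum_{k=1}^n|x_{t_k}-x_{s_k}|,
\]
where each $\epsilon_k\in\{-1,1\}$ is $\F_{\sigma_k}$-measurable. Both are seminorms, and $w_n$ vanishes on martingales.

\begin{Lemma}\label{lem:comp}
Let $n=\lfloor1/(1-A)\rfloor$ and $D=(\E X_0-\E X_T)^+$. Then $\hat V^*(x)\le3\|x\|_n$ for every path $x$, and $w_n(X)\le3e\hat V+D$.
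\end{Lemma}
\begin{proof}
Let $p_k$ be the profit of the $k$th cycle along $x$. Grouping cycles in sets of $n$ gives $p_1+\dots+p_k\le(1+k/n)\|x\|_n$. Since $n(1-A)\ge1/2$,
\[
\sum_kA^{k-1}p_k=(1-A)\sum_kA^{k-1}(p_1+\dots+p_k)\le\Big(1+\frac1{n(1-A)}\Big)\|x\|_n\le3\|x\|_n.
\]
Define $v_k$ like $w_k(X)$ but with all signs positive. Cycles with negative expected profit may be discarded, and $A^{n-1}\ge1/e$ because $A\ge1-1/n$. Hence $v_n\le e\hat V$.

In a strategy for $w_n(X)$ the trades with positive sign earn at most $v_n$ in expectation. The trades with negative sign earn $X_0-X_T$ plus the increments of $X$ over the $n+1$ complementary intervals. So $w_n(X)\le v_n+v_{n+1}+D\le3v_n+D$.
\end{proof}

\subsection{Shadow prices and solution technique}\label{sec:shadow}

We use the shadow price of the theory of transaction costs (see for example \cite{JK}). Let $X$ be an $s$-Lipschitz model. For a half-width $h\ge0$ define
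\begin{equation}\label{eq:shadow}
S_T=X_T,\qquad S_t=\max\big\{X_t-h,\ \min\{X_t+h,\ \E_tS_{t+1}\}\big\},\qquad g_t=\E_t\Delta S_t\quad(t<T).
\end{equation}
Conditional expectations, maxima and minima do not increase Lipschitz constants, so \emph{$S$ is again an $s$-Lipschitz model}. Also
\begin{equation}\label{eq:contact}
|S_t-X_t|\le h,\qquad S_t-X_t=h\operatorname{sign}(g_t)\quad\text{whenever }g_t\ne0.
\end{equation}
Let $\vartheta_t$ be the sign of the last nonzero term of $g_0,\dots,g_t$, and $\vartheta_t=0$ if there is none. Then $\vartheta_tg_t=|g_t|$, so for every stopping time $\zeta\le T$,
\begin{equation}\label{eq:G}
\E\sum_{t<\zeta}\vartheta_t\Delta S_t=G(\zeta):=\E\sum_{t<\zeta}|g_t|.
\end{equation}

The next lemma is the core of the paper. It says that the variation of a Lipschitz model on scales larger than $s$ is hardly more than the variation of its drift.

\begin{Lemma}\label{lem:key}
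Let $S$ be any $s$-Lipschitz model, $s>0$, with $g_t=\E_t\Delta S_t$ and $G$ as in \eqref{eq:G}. Let $\delta>0$ satisfy $\eta:=\Psi(\delta/s)<1/4$, and put
\[
\kappa=\frac{1+2\eta}{1-4\eta}.
\]
On an enlarged probability space there is a process $\bar S$ with $|\bar S_t-S_t|\le3\delta$ for all $t$ such that, for every stopping time $\zeta\le T$,
\[
\E\sum_{t<\zeta}|\Delta\bar S_t|\le\kappa\,\big(G(\zeta)+4\delta\big).
\]
\end{Lemma}
\begin{proof}
\emph{Step 1: interpolation.} Realise the noise as $\xi_{t+1}=\sqrt2\,(W_{t+1}-W_{t+1/2})$, where $W$ is a multidimensional Brownian motion independent of $\xi_0$. Let $(\mathcal G_u)$ be the filtration generated by $\xi_0$ and $W$. Extend $S$ to real times as follows. On $[t,t+\frac12]$ it moves linearly from $S_t$ to $\E_tS_{t+1}$. On $[t+\frac12,t+1]$ it is the martingale
\[
S_u=\E[S_{t+1}\mid\mathcal G_u]=\int S_{t+1}\Big(\xi_0,\dots,\xi_t,\ \sqrt2\,(W_u-W_{t+1/2})+\sqrt{2(t+1-u)}\,z\Big)\gamma(dz),
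\]
where $\gamma$ is the standard Gaussian law. The extension is continuous. It is a square integrable martingale plus a drift whose total variation up to $\zeta$ is $\sum_{t<\zeta}|g_t|$. The formulas also show that adding to $W$ a function of Cameron--Martin norm $x$ changes each $S_u$ by at most $sx$.

\emph{Step 2: one bet.} Let $\rho\le T$ be a $(\mathcal G_u)$-stopping time and consider the path $S_u-S_\rho$, $\rho\le u\le T$. Let $E^+$ be the event that this path does not make its first exit from $(-2\delta,2\delta)$ at $-2\delta$. Define $E^-$ in the same way with $+2\delta$. These events cover the sample space, so one of them has conditional probability at least $1/2$ given $\mathcal G_\rho$.

If $E^+$ does, hold one unit of $S$ until the path reaches $\delta$ (a win) or $-3\delta$ (a loss). Otherwise hold minus one unit and reflect the barriers. The bet may still be open at $T$. We claim that
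\begin{equation}\label{eq:loss}
\PP(\text{loss}\mid\mathcal G_\rho)\le\eta.
\end{equation}
By symmetry it is enough to treat the first case. Fix the past up to $\rho$. The later increments of $W$ form an independent Brownian motion. A losing path stays below $\delta$ until it reaches $-3\delta$. Any path within uniform distance $\delta$ of it stays below $2\delta$ until it reaches $-2\delta$, and so lies outside $E^+$. By Step 1, the event of a loss is therefore disjoint from the Cameron--Martin neighbourhood of $E^+$ of radius $\delta/s$. Now (G1) gives \eqref{eq:loss}.

\emph{Step 3: repeated bets.} Start a bet at time $0$, and a new one whenever the previous one is settled. Let $\bar S_u$ be the value of $S$ at the start of the current bet. Then $|\bar S-S|\le3\delta$.

Fix an integer $j$. Let $J^+$ and $J^-$ count the wins and losses among the first $j$ bets that are settled by time $\zeta$, and put $x=\delta\E J^+$ and $y=\delta\E J^-$. Holding the first $j$ bets up to $\zeta$ gains at least $\delta J^+-3\delta J^--3\delta$. The position has size at most one, so the expected gain is at most $G(\zeta)$. Hence
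\[
x\le G(\zeta)+3\delta+3y.
\]
At most $J^++J^-+1$ of these bets start by time $\zeta$, and whether a bet starts by time $\zeta$ is known when it starts. So \eqref{eq:loss} gives
\[
y\le\eta(x+y+\delta)\le\eta\big(G(\zeta)+4\delta+4y\big).
\]
Thus $y\le\eta(G(\zeta)+4\delta)/(1-4\eta)$, and
\[
x+3y\le G(\zeta)+3\delta+6y\le\kappa\big(G(\zeta)+4\delta\big).
\]
The process $\bar S$ jumps by $\delta$ at a win and by $3\delta$ at a loss. Letting $j\to\infty$ completes the proof.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The value of foresight}

We compare the BO with a prophet who knows the whole price path, first under a cost per cycle and then under a limit on the number of trades. For the first comparison the store begins half full, pays $c/2$ per unit moved, and is returned to half full at the market price at date $T$. Let
\[
\Pi(c)=\sup_q\ \E\sum_{t<T}\Big[\big(q_t-\tfrac12\big)\Delta X_t-\tfrac c2|q_t-q_{t-1}|\Big],\qquad q_{-1}=\tfrac12,
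\]
where the levels $q_t\in[0,1]$ are adapted. Let $\Pi^*(c)$ be the same supremum without adaptedness.

\begin{Theorem}[Prophet inequalities]\label{thm:prophet}
Let $X$ be an $s$-Lipschitz model, $s>0$.
\begin{enumerate}
\item[(i)] For $c\ge0$, and $\delta,\kappa$ as in Lemma \ref{lem:key}, we have $\Pi^*(c+6\delta)\le\kappa\,(\Pi(c)+4\delta)$.
\item[(ii)] For every $n\ge1$ we have $\E\|X\|_n\le5w_n(X)+48ns$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Use \eqref{eq:shadow} with $h=c/2$. For any sequences $q$ and $R$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{t<T}(q_t-\tfrac12)\Delta R_t=(q_{T-1}-\tfrac12)R_T-\sum_{t<T}R_t(q_t-q_{t-1}).
\end{equation}
Take $q_t=(1+\vartheta_t)/2$ and $R=X-S$. By \eqref{eq:contact} the right side is exactly the cost paid. So \eqref{eq:G} gives $\Pi(c)\ge G(T)/2$.

Next take any $q$ and $R=X-\bar S$, with $\bar S$ from Lemma \ref{lem:key}. Then $|R_t|\le(c+6\delta)/2$ and $|R_T|\le3\delta$. By \eqref{eq:parts}, the profit at cost $c+6\delta$ is at most $\frac12\sum_{t<T}|\Delta\bar S_t|+\frac32\delta$ on every path. Its expectation is at most $\kappa(\Pi(c)+2\delta)+\frac32\delta$.

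(ii) Write $w=w_n(X)$, and put $x=2(w+8s)$ and $h=x/(2n)$. Regard each maximal run of dates on which $\vartheta$ has a constant nonzero value $\epsilon$ as a trade. It begins at a date $\sigma$ and ends at the start $\tau$ of the next run, or at $\tau=T$. By \eqref{eq:contact},
\[
\epsilon(X_\tau-X_\sigma)=\epsilon(S_\tau-S_\sigma)+h+h\mathbf 1_{\tau<T}.
\]
Let $\zeta$ be the start of run $n+1$, or $T$ if there is no such run. The first $n$ runs are admissible for $w_n$, so \eqref{eq:G} gives
\[
w\ge G(\zeta)+x\,\PP(\zeta<T).
\]
Apply Lemma \ref{lem:key} with $\delta=2s$, for which $\kappa<1.16$. Since $|X-\bar S|\le h+6s$, we have $\|X\|_n\le x+12ns+\sum_{t<T}|\Delta\bar S_t|$. By Markov's inequality,
\[
\PP\big(\|X\|_n>(1+\kappa)x+12ns\big)\le\PP(\zeta<T)+\frac{G(\zeta)+8s}{x}\le\frac{w+8s}{x}=\frac12.
\]
Finally, $\|X\|_n$ is a $2ns$-Lipschitz function of the noise. By (G2),
\[
\E\|X\|_n\le4.32\,(w+8s)+12ns+0.8ns\le5w+48ns.\qedhere
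\]
\end{proof}

Neither bound involves $T$, although the largest forecast error along a path can be of order $s\sqrt{\log T}$. In (i) the factor $\kappa$ tends to one at a Gaussian rate as $\delta/s$ grows.

\subsection{The lifetime problem}

For Gaussian models a hedge removes the additive term $ns$. For $t\le u$ let
\[
\beta(t,u)=\sd(\E_tX_u-X_t),
\]
the standard deviation of the gap between the forward price for date $u$ and the spot price. Given $s\ge0$, define \emph{roll dates} backwards. Set $T_0=T$, and let $T_{j+1}$ be the largest $t<T_j$ with $\beta(t,T_j)>s$. Stop when there is no such $t$, and let $J=J(s)$ be the last index. The function $J$ is a right-continuous step function which vanishes for large $s$.

Given $n$, take the smallest $s$ with $J(s)\le n$. Let $T(t)$ be the first roll date on or after $t$, and define
\begin{equation}\label{eq:M}
M_t=\sum_{i=1}^t\big(\E_iX_{T(i)}-\E_{i-1}X_{T(i)}\big).
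\end{equation}
This is the gain from always holding the forward contract for the next roll date. It is a Gaussian martingale, and the roll dates are computed from covariances alone.

\begin{Theorem}[Lifetime problem]\label{thm:life}
Let $X$ be any Gaussian model. For every $n\ge1$ the martingale \eqref{eq:M} satisfies
\begin{equation}\label{eq:72}
w_n(X)\le\E\|X-M\|_n\le72\,w_n(X).
\end{equation}
For every $A\in(0,1)$, taking $n=\lfloor1/(1-A)\rfloor$ gives
\begin{equation}\label{eq:1800}
\hat V\le\E\hat V^*(X-M)\le1800\,\hat V+216\,(\E X_0-\E X_T)^+.
\end{equation}
\end{Theorem}
\begin{proof}
Both left inequalities follow from optional sampling. Write $w=w_n(X)$ and
\[
b_j=\E_{T_j}X_{T_{j-1}}-X_{T_j},\qquad1\le j\le J.
\]
A trade from $T_j$ to $T_{j-1}$ with the sign of $b_j$ earns $\E|b_j|$. Since $b_j$ is Gaussian, $\E|b_j|\ge\sqrt{2/\pi}\,\sd(b_j)>\sqrt{2/\pi}\,s$.

This holds for the roll dates belonging to any value of $s$. For $s_0=\sqrt{\pi/2}\,w/n$, the inequality $J(s_0)\ge n$ would give $n$ trades earning more than $w$. Hence $J(s_0)<n$. Our choice of $s$, which has $J\le n$, therefore satisfies
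\begin{equation}\label{eq:s}
ns\le\sqrt{\pi/2}\,w,\qquad\sum_{j=1}^J\E|b_j|\le w.
\end{equation}

Let $P_t=\E_tX_{T(t)}$ and $Y=X-P$. The drift $\E_t\Delta P_t$ equals $b_j$ at $t=T_j$ and is zero at all other dates. Thus
\[
X-M=P_0+Y+K,\qquad K_t=\sum_{j\ge1:\,T_j<t}b_j.
\]
By \eqref{eq:s} the expected total variation of $K$ is at most $w$. So $\E\|K\|_n\le w$ and $w_n(Y)\le2w$.

By the definition of the roll dates, $\sd(Y_t)=\beta(t,T(t))\le s$ for every $t$. Hence $Y$ is an $s$-Lipschitz model, and Theorem \ref{thm:prophet}(ii) applies to it. (If $s=0$, apply it with a positive constant and let that constant tend to zero.) We obtain
\[
\E\|X-M\|_n\le\E\|Y\|_n+\E\|K\|_n\le10w+48\sqrt{\pi/2}\,w+w\le72w.
\]
This is \eqref{eq:72}. Lemma \ref{lem:comp} now gives \eqref{eq:1800}, because $3\cdot72\cdot3e<1800$.
\end{proof}

\begin{Remark}
\upshape
For centred $X$, the theorem and Lemma \ref{lem:comp} give $\hat V\asymp\E\|X-M\|_n$. The right side is the expected maximum of a centred Gaussian process indexed by deterministic trading schedules. Talagrand's theorem \cite{Tal} therefore characterises the lifetime value, up to a universal factor, by the geometry of that index set.

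The right side is also easy to estimate. For a given path, $\|\cdot\|_n$ is found by dynamic programming in $O(nT)$ operations. Each schedule has standard deviation at most $\sqrt{\pi/2}\,\E\|X-M\|_n$, so by (G2) the same is true of $\|X-M\|_n$. The number of simulated paths needed does not depend on the model.
\end{Remark}

\subsection{Stationary models: construction and verification}

We turn to objective {\bf M2}. The horizon is now infinite and $X$ is the undiscounted price. The filtration $(\F_t)$ is generated by a centred stationary Gaussian sequence of countably many signals, indexed by $t\in\mathbb Z$. One of the signals at date $t$ is $X_t-X_{t-1}$, and $X_0$ is integrable and $\F_0$-measurable. This covers stationary Gaussian prices and fractional Brownian motion, with any Gaussian information up to perfect foresight.

The store needs $m$ periods to fill and may use one cycle per $N$ periods on average. Precisely, let
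\[
\Lambda(m,N)=\sup_q\ \liminf_{T\to\infty}\frac1T\,\E\sum_{t<T}q_t\Delta X_t,
\]
where $q$ is adapted, $q_{-1}=0$, and
\[
0\le q_t\le1,\qquad|q_t-q_{t-1}|\le\frac1m,\qquad\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}(q_t-q_{t-1})^+\le\frac1N.
\]
The sum in the definition of $\Lambda$ is the cash received plus the market value of the final stock. We take $m$ and $N$ to be powers of two with $N\ge2m$. Little is lost by this. The budget is slack if $N<2m$, and halving $q$ shows that doubling both parameters costs at most a factor two.

A \emph{$u$-strip} delivers one unit of energy evenly over $u$ periods, starting now. Its forward price, and the spread of this price over the spot price, are
\[
F^u_t=\frac1u\sum_{j=0}^{u-1}\E_tX_{t+j},\qquad Y^u_t=F^u_t-X_t.
\]
All spreads are jointly stationary, centred and Gaussian. Put
\[
\omega(u)=\sd(Y^u_0),\qquad Z=F^N-F^m,\qquad d(j)=\sd(Z_j-Z_0),\qquad\ell(u)=\log_2\frac{2N}u.
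\]
Let $d^*(0)\le\dots\le d^*(N-1)$ be the numbers $d(0),\dots,d(N-1)$ in increasing order. Our formula is $\Theta=\Omega+\mathcal J$, where
\begin{equation}\label{eq:Theta}
\Omega=\max_{u\in\{m,2m,4m,\dots,N\}}\omega(u)\sqrt{\ell(u)},\qquad\mathcal J=\sum_{k=1}^{\log_2N}\frac{d^*(N/2^k)}{\sqrt k}.
\end{equation}

The candidate policies are the following threshold rules.
\begin{itemize}
\item \emph{Rule $\mathrm R_u$, for $u\in\{2m,4m,\dots,N\}$.} Divide time into rounds of $2u$ periods. At the first date in the first half of a round at which $F^u_t-F^m_t\ge b_u$, buy an $m$-strip and sell a $u$-strip. Choose $b_u$ so that a round contains a trade with probability $u/(4N)$.
\item \emph{Rule $\mathrm R_m$.} At every date at which $Y^m_t\ge b_m$, buy $1/m$ units at the spot price and sell $1/m$ of an $m$-strip. Choose $b_m$ so that $\PP(Y^m_0\ge b_m)=m/(4N)$.
\end{itemize}
If the relevant spread has zero variance, the rule does nothing and we set its threshold to zero.

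\begin{Theorem}[Stationary models]\label{thm:stat}
Under the assumptions of this subsection,
\[
\Lambda(m,N)\asymp\frac\Theta N.
\]
Moreover, one of the rules $\mathrm R_m,\mathrm R_{2m},\mathrm R_{4m},\dots,\mathrm R_N$ earns at least $\Lambda(m,N)/C$.
\end{Theorem}

The theorem follows from Lemmas \ref{lem:lower} and \ref{lem:upper} below. Let $\Gamma=\E\max_{0\le t<N}Z_t$. Since $\sd(Z_0)\le2\Omega$, Lemma \ref{lem:fernique} gives
\begin{equation}\label{eq:GammaOmega}
\Theta\asymp\Gamma+\Omega.
\end{equation}

\subsubsection{Construction}

\begin{Lemma}\label{lem:lower}
Each rule $\mathrm R_u$ is admissible and earns at least $b_u/(8N)$ per period. Also $\max_ub_u\ge\Theta/C$.
\end{Lemma}
\begin{proof}
Let $u>m$. A trade at date $t$ produces the levels
\[
q_{t+j}=\min\{1,(j+1)/m\}-(j+1)/u,\qquad0\le j<u.
\]
These lie in $[0,1]$, respect the power limit and return to zero within the round. The trade charges at most one unit and has conditional expected profit $F^u_t-F^m_t\ge b_u$. Trades occur at mean rate $1/(8N)$.

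Under $\mathrm R_m$ a trade adds $m^{-1}(1-(j+1)/m)$ to $q_{t+j}$ for $0\le j<m$. Summing over trades gives $0\le q\le1/2$ and $|q_t-q_{t-1}|\le1/m$. The mean charging rate is at most $1/(4N)$ and the mean revenue is at least $b_m/(4N)$.

For each rule, the spread at a fixed date exceeds the threshold with probability at most $u/(4N)=2^{-\ell(u)-1}\le1/4$. By the standard lower bound for Gaussian tails,
\[
\omega(m)\sqrt{\ell(m)}\le Cb_m,\qquad\sd(F^u_0-F^m_0)\sqrt{\ell(u)}\le Cb_u\quad(u>m).
\]
Since $\omega(u)\le\omega(m)+\sd(F_0^u-F_0^m)$, we get $\Omega\le C\max_ub_u$. Finally $\PP(\max_{t<N}Z_t\ge b_N)=1/4$ unless $Z=0$, so (G2) gives $\Gamma\le b_N+\sd(Z_0)\le Cb_N$. Now use \eqref{eq:GammaOmega}.
\end{proof}

\subsubsection{Verification}

For the upper bound we grant the BO foresight of $Z$, but not of $F^N$. The first step shows that the increments of $Z$, including their unpredictable part, are controlled by the spreads. Write $\beta(u)=\sd(\E_0X_u-X_0)$, and let $u$ and $v$ range over powers of two.

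\begin{Lemma}\label{lem:incr}
For $m\le u\le N$ we have $\beta(u)\le7\Omega/\sqrt{\ell(u)}$. For $1\le u\le N$ and $0\le j\le u$,
\begin{equation}\label{eq:d}
d(j)\le2\big(\omega(u)+\omega(m)\big)\mathbf 1_{u>m}+2\sum_{\max(u,m)\le v\le N/2}\sqrt{\frac uv\,\beta(v)\big(\omega(v)+\omega(2v)\big)}\le\frac{C_1\Omega}{\sqrt{\ell(u)}},
\end{equation}
where $C_1$ is universal.
\end{Lemma}
\begin{proof}
From $2F^{2u}_0=F^u_0+\E_0F^u_u$ we obtain $\E_0X_u-X_0=2Y^{2u}_0-Y^u_0-\E_0Y^u_u$. Hence $\beta(u)\le2\omega(2u)+2\omega(u)$. The tower property gives $\beta(2u)\le2\beta(u)$. The first inequality proves the bound on $\beta(u)$ for $u\le N/2$, and the two together prove it for $u=N$.

Next,
\begin{equation}\label{eq:drift}
\E_t\Delta F^v_t=(\E_tX_{t+v}-X_t)/v.
\end{equation}
So the drift of the stationary process $U=F^{2v}-F^v$ has standard deviation at most $2\beta(v)/v$, and $\sd(\E_0U_j-U_0)\le2j\beta(v)/v$. By stationarity and the Cauchy--Schwarz inequality,
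\[
\E(U_j-U_0)^2=2\E\big[U_0(U_0-\E_0U_j)\big]\le\frac{4j}v\,\beta(v)\big(\omega(v)+\omega(2v)\big).
\]
Writing $Z$ as $F^{\max(u,m)}-F^m$ plus a sum of such processes gives the first inequality in \eqref{eq:d}. For $v=2^iu$ we have $\ell(u)=\ell(v)+i\le(i+1)\ell(v)$. The corresponding term of the sum is thus at most $C\,2^{-i/2}\sqrt{i+1}\,\Omega/\sqrt{\ell(u)}$. Summing over $i$ gives the second inequality.
\end{proof}

\begin{Lemma}\label{lem:upper}
$\Lambda(m,N)\le C\Theta/N$.
\end{Lemma}
\begin{proof}
If $\Omega=0$ then $X=F^N$ is a martingale by \eqref{eq:drift} and Lemma \ref{lem:incr}, so assume $\Omega>0$. Put $a=C_1\Omega$ and $c=2\Gamma+2a$.

We approximate $Z$ by adaptive bisection, as in \cite{BS}. Cut time into blocks of $N$ dates. Halve any interval on which the range of $Z$ exceeds $c$, and repeat until no such interval remains. On each resulting interval let $\bar Z$ be the first value of $Z$ there. Then $|Z-\bar Z|\le c$. Each jump of $\bar Z$ inside a block lies at the midpoint of exactly one halved interval, and is at most the range of $Z$ on that interval.

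Let $O_u$ be the range of $Z$ over $u$ consecutive dates, and write $\ell=\ell(u)$. Then $\E O_u\le2\Gamma$. By \eqref{eq:d} and (G2), $\PP(O_u>2\Gamma+x)\le\exp(-\ell x^2/(2a^2))$. Hence
\[
\E[O_u;\,O_u>c]\le ce^{-2\ell}+\int_{2a}^\infty e^{-\ell x^2/(2a^2)}dx\le2ce^{-2\ell}.
\]
A block contains $2^{\ell-1}$ dyadic intervals of length $u$. So the expected variation of $\bar Z$ inside a block is at most $c\sum_{\ell\ge1}(2e^{-2})^\ell\le c$. The expected jump between two blocks is at most $2\Gamma+2\sd(Z_0)$. With \eqref{eq:GammaOmega}, \eqref{eq:drift} and $\beta(N)\le7\Omega$, it follows that for every block $I$,
\begin{equation}\label{eq:block}
\E\sum_{t\in I}B_t\le C\Theta,\qquad\text{where }B_t=|\E_t\Delta F^N_t|+|\Delta\bar Z_t|.
\end{equation}

Now write $X=F^N-\bar Z-R$ with $R=Z-\bar Z+Y^m$, so that $|R|\le c+2\Omega+(|Y^m|-2\Omega)^+$. Sum the term in $R$ by parts. For every adapted $q$ with values in $[0,1]$ that respects the power limit, this gives
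\begin{equation}\label{eq:verify}
\E\sum_{t<T}q_t\Delta X_t\le\E\sum_{t<T}q_tB_t+(c+2\Omega)\Big(1+\E\sum_{t<T}|q_t-q_{t-1}|\Big)+\frac Tm\,\E\big(|Y^m_0|-2\Omega\big)^+.
\end{equation}
Since $\omega(m)\le\Omega/\sqrt{\ell(m)}$, the last expectation is at most $\Omega e^{-2\ell(m)}\le\Omega m/N$. Also $\sum|q_t-q_{t-1}|\le2\sum(q_t-q_{t-1})^+$. Divide by $T$, and use \eqref{eq:block} and the cycling budget.
\end{proof}

We can now return to the lifetime problem. Its natural cycle length is the time over which discounting equals the degradation caused by one cycle.

\begin{Corollary}\label{cor:life}
Suppose in addition that $X$ itself is stationary and that all covariances of the signals tend to zero with the lag. Fix $m=1$ and a power of two $N\ge2$. Let $\hat V_r$ be the limit as $T\to\infty$ of \eqref{eq:V} for the price $e^{-rt}X_t$ and the factor $A=e^{-rN}$. Then
\[
\Theta/C\le\liminf_{r\downarrow0}\,(1-A)\hat V_r\le\limsup_{r\downarrow0}\,(1-A)\hat V_r\le C\Theta.
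\]
\end{Corollary}
\begin{proof}
Given a strategy, let $Q_t=A^{k-1}$ for $\sigma_k\le t<\tau_k$ and $Q_t=0$ otherwise. Put $q_t=e^{-r(t+1)}Q_t$. The discounted profit equals
\[
\sum_tq_t\Delta X_t-(1-e^{-r})\sum_te^{-rt}Q_tX_t.
\]
We have $q_t\le e^{-rt}$, $\sum_t|q_t-q_{t-1}|\le2/(1-A)$ and $Y^1=0$. So \eqref{eq:block} and \eqref{eq:verify} give $\hat V_r\le C\Theta/(1-A)+\E|X_0|$.

For the lower bound, take $u\ge2$ with $b_u>0$ and let $\sigma_1<\sigma_2<\cdots$ be the trading dates of $\mathrm R_u$. For each $0\le j<u$ the choice $\tau_k=\sigma_k+j$ is admissible. Averaging over $j$ gives
\[
\hat V_r\ge b_u\,\E\sum_kA^{k-1}e^{-r\sigma_k}-\frac{e^{ru}-1}u\sum_te^{-rt}\,\E|X_0|.
\]
The last term stays bounded as $r\downarrow0$. The signals are mixing, so the ergodic theorem gives $\sigma_k/k\to8N$ almost surely. By Fatou's lemma, $\liminf(1-A)\hat V_r\ge b_u/9$. Lemma \ref{lem:lower} completes the proof.
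\end{proof}

\section{Solutions for specific EIM price models}\label{sec:ex}

\subsection{Multi-factor OU price process}

Let $X$ be a sum of independent stationary Ornstein--Uhlenbeck (OU) factors, sampled at the trading dates and all observed by the BO. Factor $i$ has variance $s_i^2$ and one-period autocorrelation $1-\lambda_i$, where $0<\lambda_i\le1$. With $L=\log_2(N/m)$, put
\[
a_0^2=\sum_is_i^2\min(1,\lambda_iN)^2,\qquad a_k^2=\sum_{i:\ \lambda_iN\ge2^k}s_i^2\quad(1\le k\le L).
\]

\begin{Corollary}\label{cor:OU}
With constants independent of the number of factors,
\[
\Lambda(m,N)\asymp\frac1N\Big(a_0+\sum_{k=1}^L\frac{a_k}{\sqrt k}\Big).
\]
\end{Corollary}
\begin{proof}
Factor $i$ enters $F^u$ with weight $\phi_{u,i}=u^{-1}\sum_{j<u}(1-\lambda_i)^j$. Hence, for $u\ge2$,
\[
\omega(u)^2\asymp\sum_is_i^2\min(1,\lambda_iu)^2,\qquad d(t)^2=2\sum_is_i^2(\phi_{m,i}-\phi_{N,i})^2\big(1-(1-\lambda_i)^t\big).
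\]
In particular $d^*=d$. Also $0\le\phi_{m,i}-\phi_{N,i}\le\min\{\lambda_iN,\,1,\,1/(\lambda_im)\}$. Group the factors according to whether $\lambda_iN<2$, or $2^j\le\lambda_iN<2^{j+1}$ with $1\le j<L$, or $\lambda_iN\ge2^L$. This shows that $d(N/2^k)$, and for $k\le L$ also $\omega(N/2^k)$, is at most
\[
C\sum_{0\le j\le\min(k,L)}2^{(j-k)/2}a_j.
\]
Insert this in \eqref{eq:Theta}. The upper bound follows, since $a_j\sqrt j\le\sum_{k=1}^ja_k/\sqrt k$ by monotonicity.

Conversely, $a_0\le C\omega(N)\le C\Omega$ and $a_L\sqrt L\le C\omega(2m)\sqrt{\ell(2m)}\le C\Omega$. If $2\le\lambda_iN<2^L$, then $\phi_{m,i}\ge1-1/e$ and $\phi_{N,i}\le1/2$. Hence $a_k\le a_L+Cd(N/2^k)$ for $1\le k\le L$. Divide by $\sqrt k$ and sum.
\end{proof}

\subsection{Fractional price process}

Let $X$ be a fractional Brownian motion with Hurst index $H\in(0,1)$, and let the BO observe its whole continuous-time past. By self-similarity $\beta(j)=\beta(1)j^H$ for all integers $j\ge1$, and so $\omega(u)\le\beta(1)u^H$. The first inequality in \eqref{eq:d} gives
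\[
d^*(N/2^k)\le C\beta(1)N^H(k+1)2^{-k\min(H,1/2)}.
\]
Also $\Theta\ge\beta(N)/7$ by Lemma \ref{lem:incr}. Therefore $\Lambda(m,N)$ has the order $\beta(1)N^{H-1}$, with constants depending only on $H$. The factor $\beta(1)$ vanishes when $H=1/2$.

\section{Illustration and qualitative implications}\label{sec:imp}

The example in \cite{MP} has $A=0.9999$, an interest rate of $3\%$ per annum and prices every 15 minutes. The relation $A=e^{-rN}$ gives $N\approx117$ periods, or about 29 hours. Formula \eqref{eq:Theta} uses forward prices only up to maturity $N$. For such a battery, in the limit described by Corollary \ref{cor:life}, the order of the lifetime value is therefore set by forecasts a little over one day ahead.

Corollary \ref{cor:OU} shows which factors matter. A factor that reverts more slowly than the cycle length enters with the small weight $\lambda_iN$. Faster factors gain only logarithmically from their speed, and the gain stops once they revert faster than the store can fill.

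Each trade of a rule $\mathrm R_u$ is a matched purchase and sale of energy at known dates. If forward contracts trade at their expected values, its profit can be fixed when it is opened. In that case, in the models of Theorem \ref{thm:stat}, a universal fraction of the optimal revenue can be earned without an open price position.

\section{Summary}\label{sec:sum}

For every Gaussian price model on a finite horizon, we have reduced the lifetime problem to a deterministic optimisation along hedged price paths. The reduction is accurate up to a universal factor and a boundary term in the mean price. For stationary models we have found the order of the long-run revenue under a power limit and a cycling budget. The threshold policies of the one-dimensional theory remain optimal up to a constant in these models, once the price is replaced by a suitable forward spread.

The constants are large and we have not tried to optimise them. The results identify the order of the value and the features of the price that determine it, and they do not replace a numerical valuation. Models with heavy-tailed spikes lie outside both the Gaussian and the Lipschitz class. Their treatment, and that of the call contract of \cite{MP} under non-Markovian prices, is left open.

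\appendix
\section{Facts about Gaussian processes}\label{app}

\begin{itemize}
\item[(G1)] \emph{Isoperimetry} \cite{Bor,ST}. Let $\gamma$ be Wiener measure and $\mathcal B$ the closed unit ball of the Cameron--Martin norm $(\int|\dot h|^2)^{1/2}$. If $E$ and $E'$ are Borel sets, $\gamma(E)\ge1/2$ and $E'\cap(E+x\mathcal B)=\emptyset$, then $\gamma(E')\le\Psi(x)$.

\item[(G2)] \emph{Concentration} \cite{Led}. Let $f$ be an $s$-Lipschitz function of a standard Gaussian vector. Then $\sd(f)\le s$ and $\PP(f>\E f+x)\le e^{-x^2/(2s^2)}$ for $x\ge0$. If $\PP(f>y)\le1/2$, then $\E f\le y+s/\sqrt{2\pi}$. These statements apply to the maximum of finitely many jointly Gaussian variables with standard deviations at most $s$.

\item[(G3)] \emph{Expected maxima.} Let $(Z_t)_{t\in I}$ be a centred Gaussian process on a finite set, with balls $B(t,\varepsilon)$ and covering numbers $\mathcal N(\varepsilon)$ for the distance $\sd(Z_t-Z_{t'})$. Then $\E\max Z\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$ \cite{Dud}. Conversely \cite{Tal}, there is a probability measure $\mu$ on $I$ such that
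\[
\int_0^\infty\sqrt{\log\big(1/\mu(B(t,\varepsilon))\big)}\,d\varepsilon\le C\,\E\max Z\qquad\text{for all }t\in I.
\]
\end{itemize}

The following is the rearrangement form of the Dudley--Fernique theorem (see \cite{MaP}). We give the short deduction to show that its constants are universal.

\begin{Lemma}\label{lem:fernique}
Let $Z$ be a centred stationary Gaussian sequence. With $\Gamma=\E\max_{0\le t<N}Z_t$ and $\mathcal J$ as in \eqref{eq:Theta}, we have $\Gamma+\sd(Z_0)\asymp\mathcal J+\sd(Z_0)$.
\end{Lemma}
\begin{proof}
Let $I=\{0,\dots,N-1\}$ and $\nu(\varepsilon)=\#\{j\in I:d(j)\le\varepsilon\}$. Put
\[
\mathcal I=\int_0^{2\sd(Z_0)}\sqrt{\log_2(N/\nu(\varepsilon))}\,d\varepsilon.
\]
Changing the logarithm by a bounded amount changes $\mathcal I$ by at most $C\sd(Z_0)$. Now $\nu(\varepsilon)\le N/2^k$ exactly when $\varepsilon<d^*(N/2^k)$. Replacing the logarithm by its integer part therefore gives $\sum_k(\sqrt k-\sqrt{k-1})\,d^*(N/2^k)\asymp\mathcal J$. It remains to compare $\mathcal I$ with $\Gamma$.

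As $t$ runs over points of $I$ at mutual distances greater than $2\varepsilon$, the sets $t+\{j\in I:d(j)\le\varepsilon\}$ are disjoint subsets of $\{0,\dots,2N-1\}$. So $\mathcal N(2\varepsilon)\le2N/\nu(\varepsilon)$, and (G3) gives $\Gamma\le C(\mathcal I+\sd(Z_0))$.

Conversely, every ball of radius $\varepsilon$ in $I$ has at most $2\nu(\varepsilon)$ points. For the measure $\mu$ of (G3) it follows that $\sum_t\mu(B(t,\varepsilon))\le2\nu(\varepsilon)$. Thus $\mu(B(t,\varepsilon))\le4\nu(\varepsilon)/N$ for at least half of the points $t$. Averaging the last inequality of (G3) over $t$ gives $\mathcal I\le C(\Gamma+\sd(Z_0))$.
\end{proof}

\end{document}
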